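# Every Circuit Is the Intersection of Two Learnable Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a concept class that is learnable in polynomial time with statistical queries under every distribution, and also with equivalence queries, such that every polynomial-size circuit is the conjunction of two of its members. It follows that the general dimension for statistical queries can be polynomial under all distributions and become exponential after a single intersection. As a further application, we show that polynomial-time PAC learnability is closed under intersection if and only if all polynomial-size circuits are learnable. In particular, it is not closed under intersection if one-way functions exist. The same holds for every binary connective that depends on both arguments.

## 1 Introduction

One of the first things to ask about a learning model is whether learnable classes can be combined. If $C$ is learnable, is the class $C\wedge C$ of conjunctions of two concepts learnable too? When only the amount of information is counted, combinatorial characterizations often give a positive answer. An intersection increases the VC dimension by at most a constant factor [8], and there are corresponding closure theorems for online and for private learning [1].

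In [21], Köbler and Lindner extend the general dimension of [4] to approximate learning, and so characterize the number of statistical queries needed under a given distribution. Feldman [13] gives a characterization that covers unknown distributions, and Patel [23] shows that learnability in that setting does not force a low-dimensional representation by halfspaces. These results do not tell us what happens under intersection.

The question also arises for running time. Kearns, Li and Valiant [19] show that the intersection of two polynomial-time PAC learnable classes is learnable if one of them can be learned from positive examples alone. Without that assumption, closure can fail if hypotheses must have the same form as the target [24]. For arbitrary hypotheses, the lower bounds for intersections of halfspaces in [20, 10, 26] become superpolynomial only when the number of halfspaces grows, so they are consistent with closure. To our knowledge, no counterexample was known in the distribution-free statistical query model, or in the PAC model under a standard assumption.

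Here we show that closure fails as badly as it can. There is a single class, learnable in polynomial time with statistical queries under every distribution, whose pairwise intersections include *all* polynomial-size circuits (Theorem 1). The class is also exactly learnable in polynomial time with equivalence queries. The theorem needs no unproved assumption.

We write a function $f$ as
$$f=(f\vee m)\wedge(f\vee\neg m),$$
where the *mask* $m$ is a majority of parity functions that depends on a circuit for $f$. The mask is constant on the negative examples of either factor. We choose it so that every sufficiently spread distribution on which it is constant gives away the circuit. In the conjunction the mask cancels, and this information is lost.

The idea of letting examples leak an encoding of a secret is known [11, 12, 17]. It is easy to carry out for one fixed distribution, by reserving a region of the domain for each bit of the secret. The difficulty here is that the distribution is chosen after the concept, and may be supported on any polynomially large set of points.

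As applications, we obtain an exponential gap between the general dimensions of $C$ and $C\wedge C$, and we show that the assumption on positive examples in [19] cannot be dropped unless circuits are learnable.

## 2 Query Protocols, Parities and Codes

We write $B_n$ for the set of functions $f:\{0,1\}^n\to\{0,1\}$, and $[P]$ for the truth value of a statement $P$. A point $x$ is *negative* for $f$ if $f(x)=0$. Logarithms are to base 2. For classes $C,C'$ and a binary connective $\circ$, let $C\circ C'=\{a\circ b\mid a\in C,\ b\in C'\}$.

We consider families of classes $C_{n,s}\subseteq B_n$, $s\ge n$, whose members have circuits of size polynomial in $s$. Fix a standard binary encoding of circuits that allows padding and has one bit for negating the output. For $p\in\{0,1\}^s$, let $f_p\in B_n$ be the function encoded by $p$, where malformed strings encode constants. Then
$$\mathrm{CIRC}_{n,s}=\{f_p\mid p\in\{0,1\}^s\}$$
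is closed under complement. Learning algorithms are given $n$ and $s$, and may use arbitrary circuits as hypotheses.

An *equivalence query* [3] is a hypothesis $h$. The teacher either confirms that $h$ equals the target $c$ or returns a point on which they differ.

A *statistical query* [18] is a predicate $\chi\in B_{n+1}$. Under the protocol $\mathrm{STAT}_D(\tau)$, it is answered by a number in $[0,1]$ within $\tau$ of $\Pr_D[\chi(x,c(x))=1]$. A family is *efficiently learnable with statistical queries* if one algorithm, given $0<\varepsilon<1$ but not $D$, outputs an $h$ with $\Pr_D[h\ne c]\le\varepsilon$ for all $c$, all $D$ and all admissible answers, and if both its running time and $1/\tau$ are polynomial in $s/\varepsilon$. For time bounds, queries are circuits and answers are binary fractions of polynomial length. Such a family is PAC learnable in polynomial time, even with random classification noise [18].

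We recall two measures from [21], for the pseudo-metric $\Pr_D[f\ne g]$.

- The *learning complexity* $\mathrm{LC}(C,\mathrm{STAT}_D(\tau),\varepsilon)$ is the least number of queries after which a learner can ensure that all concepts consistent with the answers are within $\varepsilon$ of the target.
- The *general dimension* $\mathrm{Gdim}(C,\mathrm{STAT}_D(\tau),\varepsilon)$ is the least $d$ with the following property. However an answer is assigned to every query, some set of at most $d$ of these answers leaves a set of consistent concepts of diameter at most $\varepsilon$.

By [21, Lemma 1], $\mathrm{Gdim}\le\mathrm{LC}$.

Throughout the paper, $\lambda$ is the least power of two with $\lambda\ge1024s$, and
$$q=\lambda^{36},\qquad F=\mathrm{GF}(q),\qquad I=F^{120}\times F^{10},\qquad N=|I|=q^{130}.$$
Thus $N$ is polynomial in $s$. We have not tried to keep the exponents small.

We need two standard tools. The first is a family of parity functions from [2]. Split a bit string $w$ of length $2l$ into halves $\alpha,\gamma\in\mathrm{GF}(2^l)$, and put
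$$\psi_w(x)=(-1)^{\gamma\cdot(x_1+x_2\alpha+\dots+x_n\alpha^{n-1})},$$
where the dot is the inner product of bit vectors.

**Proposition 1.** *For $x\ne x'$ and uniformly random $w\in\{0,1\}^{2l}$, we have $0\le \mathrm E_w[\psi_w(x)\psi_w(x')]\le n/2^l$.*

*Proof.* Averaging over $\gamma$ leaves the probability that $\alpha$ is a root of a fixed nonzero polynomial of degree less than $n$. □

We read tuples over $F$ as bit strings. For $i=(w,z)\in I$ we define the *feature* $u_i=\psi_w\psi_z$. By Proposition 1, applied with $2^l=q^{60}$ and $2^l=q^5$,
$$0\le\sum_{i\in I}u_i(x)u_i(x')\le n^2q^{65}\qquad\text{for }x\ne x'.\tag{1}$$

The second tool is the list decoding method of Parvaresh and Vardy [22], in the form used by Guruswami and Rudra [15]. We identify $p\in\{0,1\}^s$ with the polynomial over $F$ of degree less than $s$ whose coefficients are the bits of $p$. Fix a generator $\omega$ of the multiplicative group of $F$. For a *position* $y\in F$, let
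$$\Gamma(p,y)=\bigl(p(y),p(\omega y),\dots,p(\omega^{119}y)\bigr)\in F^{120}.$$

**Proposition 2.** *Let $1\le g\le q$ be an integer, and let $T\subseteq F^{120}$ satisfy $|T|<g^{120}$. In deterministic time polynomial in $q$, one can compute a list containing every $p\in\{0,1\}^s$ such that $\Gamma(p,y)\in T$ for at least $\lambda g$ positions $y$.*

*Proof.* By solving a linear system, find a nonzero polynomial $Q$ over $F$ in 120 variables, of degree less than $g$ in each, that vanishes on $T$. If $p$ is as stated, then $Q(p(Y),\dots,p(\omega^{119}Y))$ has at least $\lambda g$ roots and degree less than $120sg\le\lambda g$. It is therefore zero.

The polynomial $Y^{q-1}-\omega$ is irreducible over $F$, since a root $\xi$ satisfies $\xi^q=\omega\xi$ and so has $q-1$ conjugates. In the field $F[Y]/(Y^{q-1}-\omega)$ we have $p(Y)^{q^j}=p(\omega^jY)$. Hence $p$ is a root, in this field, of
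$$Q(X,X^q,\dots,X^{q^{119}}).$$
Since $g\le q$, distinct monomials of $Q$ give distinct powers of $X$. So this polynomial is nonzero and has degree less than $q^{120}$. In characteristic 2, its roots can be found deterministically in time polynomial in its degree and in the logarithm of the field size [5]. □

## 3 Masks That Reveal a Circuit

Fix $p\in\{0,1\}^s$. A *salt* is a sequence $z=(z_y)_{y\in F}$ of elements of $F^{10}$. Together, $p$ and $z$ select one feature for each position. For $y\in F$ and $R\subseteq F$ we write
$$i_y=(\Gamma(p,y),z_y),\qquad X_y=u_{i_y},\qquad Z_R=\sum_{y\in R}X_y,\qquad Z=Z_F.$$
The *mask* is the function $m_{p,z}=[Z\ge0]$.

Taking a majority of bits that are nearly independent outside a small exceptional set is an idea from the construction of extractors [28, 9]. We need an algorithmic converse: if the mask is constant on a distribution, then the dependencies that make this possible should allow us to compute $p$.

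Call a distribution $D$ on $\{0,1\}^n$ *$K$-spread* if $D(x)\le1/K$ for all $x$. Two independent samples from such a distribution coincide with probability at most $1/K$.

**Definition 1.** *A salt $z$ is* good *for $p$ if, for every $q^4$-spread distribution $D$ and every integer $1\le t\le q$, there is a set $R\subseteq F$ with $|R|<t$ such that*
$$|\mathrm E_D[X_y]|\le\lambda/\sqrt t\qquad\text{and}\qquad|\mathrm E_D[X_yX_{y'}]|\le\lambda/\sqrt t$$
*for all $y\notin R$ and all $y'\notin R\cup\{y\}$.*

The distribution in this definition may depend on the salt. To handle all distributions at once we replace each by a small sample, as in Maurey's empirical method (see [25]).

**Lemma 1.** *For every $p$, a uniformly random salt is good with probability at least $1-2^{-n}$.*

*Proof.* For $t\le\lambda^2$ we can take $R=\emptyset$. Fix $t$ with $\lambda^2<t\le q$, and put $\beta=\lambda/\sqrt t$.

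An *item* $e$ consists of a set $J\subseteq F$ of one or two positions, together with a value $z_y\in F^{10}$ for each $y\in J$. It determines the function $u_e=\prod_{y\in J}\psi_{\Gamma(p,y)}\psi_{z_y}$. There are at most $q^2$ sets $J$ and at most $q^{22}$ items.

Let $D$ be $q^4$-spread, and let $e$ be a uniformly random item on a fixed set $J$. For independent samples $x,x'$ from $D$, Proposition 1 gives
$$\mathrm E_e\bigl[(\mathrm E_D[u_e])^2\bigr]=\mathrm E_{x,x'}\mathrm E_e[u_e(x)u_e(x')]\le q^{-4}+nq^{-5}\le2q^{-4}.$$
By Markov's inequality and $\beta^2\ge\lambda^2/q$,
$$\Pr_e\bigl[|\mathrm E_D[u_e]|>\beta/3\bigr]\le\frac{18}{\beta^2q^4}\le\frac1{2q^2}.\tag{2}$$

Let $d=\lceil300\log q/\beta^2\rceil$. Since $2q^{22}\exp(-d\beta^2/18)<1$, Hoeffding's inequality shows that there is a sequence of $d$ points on which the average of every $u_e$ is within $\beta/3$ of $\mathrm E_D[u_e]$. Choose such a sequence, and let $G_D$ be the set of items whose average exceeds $2\beta/3$ in absolute value. These sets do not depend on the random salt, and they have three properties.

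- $G_D$ contains every item with $|\mathrm E_D[u_e]|>\beta$.
- By (2), $G_D$ contains at most a fraction $1/(2q^2)$ of the items on any given $J$.
- As $D$ varies, at most $2^{nd}$ different sets $G_D$ occur, since each is determined by $d$ points.

Now fix one such set $G$ and choose the salt at random. Say that $J$ is *hit* if the restriction of the salt to $J$ is an item of $G$. Pairwise disjoint sets are hit independently. So the probability that there are $k=\lceil t/2\rceil$ pairwise disjoint hit sets is at most $(q^2)^k(2q^2)^{-k}\le2^{-t/2}$.

If there are no such $k$ sets, let $R$ be the union of a maximal family of disjoint hit sets. Then $|R|<t$, and every hit set meets $R$. Hence $R$ meets the requirement of Definition 1 for every $D$ with $G_D=G$.

Finally, $\lambda\ge1024n$ and $\log q=36\log\lambda$ imply
$$nd\le\frac{301\,n\log q}{\lambda^2}\,t\le\frac t4 .$$
Summing over all $G$ and $t$, the salt fails to be good with probability at most $q\,2^{-\lambda^2/4}\le2^{-n}$. □

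For a good salt, no small set of positions can have much influence on $Z$, except at a few points.

**Lemma 2.** *Let $z$ be good for $p$, and let $R\subseteq F$. Then fewer than $2q^4$ points $x$ satisfy $|Z_R(x)|>2\lambda\sqrt{|R|}$.*

*Proof.* Otherwise there are $q^4$ such points on which $Z_R$ has the same sign. The uniform distribution $D$ on these points is $q^4$-spread, and $|\mathrm E_D[Z_R]|>2\lambda\sqrt{|R|}$. By Definition 1, the $t$-th largest of the numbers $|\mathrm E_D[X_y]|$ is at most $\lambda/\sqrt t$. Therefore
$$|\mathrm E_D[Z_R]|\le\sum_{t=1}^{|R|}\frac{\lambda}{\sqrt t}\le2\lambda\sqrt{|R|},$$
a contradiction. □

The next lemma is the main step. Its algorithm knows neither $p$ nor the salt.

**Lemma 3.** *There is a deterministic algorithm, running in time polynomial in $s$, with the following property. Let $z$ be good for $p$, and let $D$ be an $N$-spread distribution on whose support $m_{p,z}$ is constant. Given estimates $e_i$ of $\mathrm E_D[u_i]$ and $e_{ij}$ of $\mathrm E_D[u_iu_j]$ for all $i,j\in I$, each with error at most $1/(24q)$, the algorithm outputs a list that contains $p$.*

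*Proof.* Define
$$T_i=\Bigl\{j\in I\Bigm| |e_{ij}|>\frac1{12q}\Bigr\},\qquad T=\Bigl\{i\in I\Bigm| |e_i|>\frac1{12q}\ \text{ or }\ |T_i|\ge q^{40}\Bigr\}.$$

We first bound $|T|$. For independent samples $x,x'$ from $D$, (1) gives
$$\sum_i(\mathrm E_D[u_i])^2=\mathrm E_{x,x'}\Bigl[\sum_iu_i(x)u_i(x')\Bigr]\le1+n^2q^{65}\le2n^2q^{65},$$
$$\sum_{i,j}(\mathrm E_D[u_iu_j])^2=\mathrm E_{x,x'}\Bigl[\Bigl(\sum_iu_i(x)u_i(x')\Bigr)^2\Bigr]\le N+n^4q^{130}\le2n^4q^{130}.$$
An estimate of absolute value above $1/(12q)$ comes from an expectation of absolute value above $1/(24q)$. It follows that
$$|T|\le(24q)^2\bigl(2n^2q^{65}+2n^4q^{130}/q^{40}\bigr)<q^{93}<(\lambda^{29})^{120}.$$
For $i\notin T$ we also have $|T_i|<q^{40}=(\lambda^{12})^{120}$.

The algorithm applies Proposition 2 to the projection of $T$ to $F^{120}$, with $g=\lambda^{29}$. It also applies it to the projection of each $T_i$ with $i\notin T$, with $g=\lambda^{12}$. It outputs the union of the lists.

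Assume that $p$ is on none of them. Then

(a) $i_y\in T$ for fewer than $\lambda^{30}$ positions $y$, and

(b) for every $i\notin T$, we have $i_y\in T_i$ for fewer than $\lambda^{13}$ positions $y$.

We derive two incompatible bounds on $\mathrm E_D[Z^2]$. Let $R_0$ be the set given by Definition 1 for $D$ and $t=\lambda^{30}$, and let
$$R=R_0\cup\{y\mid i_y\in T\},\qquad V=Z-Z_R.$$
By (a), $|R|<2\lambda^{30}$. The exceptional points of Lemma 2 have total probability at most $2q^4/N$, and $|Z_R|\le q$ everywhere. Hence
$$\mathrm E_D[Z_R^2]\le4\lambda^2|R|+2q^6/N\le9\lambda^{32}.\tag{3}$$

For the lower bound, fix $y\notin R$ and consider the other positions $y'\notin R$. If $i_{y'}\notin T_{i_y}$, then $|\mathrm E_D[X_yX_{y'}]|\le1/(8q)$. By (b), fewer than $\lambda^{13}$ positions $y'$ remain. For these, $|\mathrm E_D[X_yX_{y'}]|\le\lambda^{-14}$, because $y,y'\notin R_0$. Thus
$$\mathrm E_D[V^2]\ge q-2\lambda^{30}-\frac q8-\frac q\lambda\ge\frac{3q}4.$$
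By (3) and the triangle inequality,
$$\mathrm E_D[Z^2]\ge\Bigl(\frac{\sqrt3}2\lambda^{18}-3\lambda^{16}\Bigr)^2\ge\frac q2.\tag{4}$$

For the upper bound, note that $|\mathrm E_D[X_y]|\le1/(8q)$ for $y\notin R$, since $i_y\notin T$. So $|\mathrm E_D[V]|\le1/8$. The mask is constant on the support of $D$, so $Z$ does not change sign there. Together with (3), this gives
$$\mathrm E_D[|Z|]=|\mathrm E_D[Z]|\le\frac18+3\lambda^{16}\le4\lambda^{16}.$$
By Lemma 2 applied to the whole of $F$, we have $|Z|\le2\lambda^{19}$ except at fewer than $2q^4$ points. Hence
$$\mathrm E_D[Z^2]\le2\lambda^{19}\,\mathrm E_D[|Z|]+2q^6/N\le8\lambda^{35}+1<\frac q2,$$
which contradicts (4). □

## 4 The Learning Complexity of Intersections

In this section we turn the masks into a concept class, give learning algorithms for it, and derive the consequences for intersections.

**Definition 2.** *The class $\mathrm{MASK}_{n,s}$ consists of the functions $f_p\vee m_{p,z}$ and $f_p\vee\neg m_{p,z}$, where $p\in\{0,1\}^s$ and $z$ is good for $p$.*

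All these functions have circuits of size polynomial in $s$.

Lemma 3 recovers $p$ but not the salt. The salt is not needed, because the mask is a halfspace of small weight over the features. Let
$$\varphi(x)=\bigl(1,(u_i(x))_{i\in I}\bigr)\in\{-1,1\}^{N+1}.$$
The function $2Z+1$ takes odd integer values and is a linear form in $\varphi$. So for every $c\in\mathrm{MASK}_{n,s}$ built from $p$, there is a vector $w^*$ with $\|w^*\|_1=2q+1$ such that
$$(2c(x)-1)\langle w^*,\varphi(x)\rangle\ge1\qquad\text{whenever }f_p(x)=0.\tag{5}$$
We use hypotheses of the form $h_{p,w}=f_p\vee[\langle w,\varphi\rangle>0]$. If $h_{p,w}(x)\ne c(x)$, then
$$f_p(x)=0\qquad\text{and}\qquad(2c(x)-1)\langle w,\varphi(x)\rangle\le0.\tag{6}$$

**Lemma 4.** *The family $\mathrm{MASK}$ is efficiently learnable with statistical queries, by a deterministic algorithm with tolerance $\tau=\varepsilon^2/(8N^2)$.*

*Proof.* Let the target $c$ be built from $p$ and $z$, and let $D$ be any distribution. The algorithm has three stages.

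*Finding the heavy negative points.* Put $\zeta=\varepsilon/(2N)$, so that $\tau\le\zeta/4$. Start with the empty prefix. For each one-bit extension of a retained prefix, ask for the probability that $x$ begins with that extension and $c(x)=0$. Retain the extension if the answer is at least $3\zeta/4$.

The true probability for a retained extension is at least $\zeta/2$. Hence at most $2/\zeta$ prefixes of each length are retained, and the set $H$ of retained strings of length $n$ consists of negative points. Moreover, $H$ contains every negative point $x$ with $D(x)\ge\zeta$.

*Listing candidates for $p$.* Let $A$ be the set of negative points outside $H$, and ask for $D(A)$. If the answer is at most $3\varepsilon/4$, output $[x\notin H]$. Its error is $D(A)\le\varepsilon$.

Otherwise $D(A)\ge\varepsilon/2$. The distribution $D'$ obtained by conditioning $D$ on $A$ is then $N$-spread, and the mask is constant on its support. For a function $u$ with values $\pm1$,
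$$\mathrm E_{D'}[u]=2\,\frac{\Pr_D[x\in A,\ u(x)=1]}{D(A)}-1 .$$
The numerator is a statistical query, and our estimate of the denominator exceeds $3\varepsilon/4$. Substituting the answers therefore gives $\mathrm E_{D'}[u]$ with error at most $4\tau/(3\varepsilon/4)\le1/(24q)$. We do this for all $u_i$ and $u_iu_j$. By Lemma 3 we obtain a list of polynomial length that contains $p$.

*Learning the mask.* For each $p'$ on the list we run the Perceptron algorithm with averaged updates, as in [6], for $L=\lceil N^2/\varepsilon^2\rceil$ rounds, starting from $w=0$. In each round we ask for the error of $h=h_{p',w}$. If the answer is at most $3\varepsilon/4$, we output $h$, whose error is then at most $\varepsilon$. Otherwise we estimate
$$v=\mathrm E_D\bigl[\,[h\ne c]\,(2c-1)\,\varphi\,\bigr]$$
with two queries per coordinate. This gives $\hat v\in[-1,1]^{N+1}$ with $\|\hat v-v\|_\infty\le2\tau$, and we replace $w$ by $w+\hat v$.

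It remains to show that the run with $p'=p$ produces an output. Suppose that it makes $L$ updates instead. At each update the error of $h$ is at least $\varepsilon/2$. By (5) and (6),
$$\langle w^*,\hat v\rangle\ge\frac\varepsilon2-2\tau(2q+1)\ge\frac\varepsilon4,\qquad\langle w,\hat v\rangle\le2\tau\|w\|_1\le2\tau L(N+1).$$
Since $4\tau L\le1$, each update increases $\|w\|_2^2$ by at most $2(N+1)$. At the end, the Cauchy–Schwarz inequality gives
$$L\varepsilon/4\le\langle w^*,w\rangle\le(2q+1)\sqrt{2(N+1)L}.$$
So $L\le32(2q+1)^2(N+1)/\varepsilon^2<N^2/\varepsilon^2$, a contradiction. All three stages take time polynomial in $s/\varepsilon$. □

**Lemma 5.** *The family $\mathrm{MASK}$ is exactly learnable with equivalence queries in deterministic polynomial time.*

*Proof.* Start with $H=\emptyset$, and repeatedly ask the query $[x\notin H]$. Every counterexample is a new negative point, which we add to $H$. If the target has not been found when $|H|=N$, apply Lemma 3 to the uniform distribution on $H$.

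For each $p'$ on the resulting list, start with $w=0$ and ask up to $N^2$ queries $h_{p',w}$. After a counterexample $x$, add $(2c(x)-1)\varphi(x)$ to $w$. For $p'=p$, (5) and (6) show that after $k$ counterexamples
$$k\le\langle w^*,w\rangle\le(2q+1)\sqrt{(N+1)k}.$$
Hence $k\le(2q+1)^2(N+1)<N^2$, and the target is found. □

Lemmas 1, 4 and 5 together give our main result.

**Theorem 1.** *The family $\mathrm{MASK}$ is learnable in polynomial time with statistical queries under every distribution, and exactly learnable in polynomial time with equivalence queries. For all $s\ge n$,*
$$\mathrm{CIRC}_{n,s}\subseteq\mathrm{MASK}_{n,s}\wedge\mathrm{MASK}_{n,s}.$$
*Moreover, a randomized polynomial-time algorithm, given $p\in\{0,1\}^s$, outputs circuits $a$ and $b$ with $a\wedge b=f_p$ and $a\vee b=1$. With probability at least $1-2^{-n}$, both compute functions in $\mathrm{MASK}_{n,s}$.*

*Proof.* Learnability is Lemmas 4 and 5. For the rest, choose a random salt $z$ and put $a=f_p\vee m_{p,z}$ and $b=f_p\vee\neg m_{p,z}$. By Lemma 1, the salt is good with the stated probability. □

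Randomness is used only to split a given circuit. We do not know how to find a good salt deterministically, but the learning algorithms never have to find or recognize one.

The theorem extends to the other connectives. Adding complements to $\mathrm{MASK}$ preserves learnability, since a learner can try both polarities of the labels and test the results. A binary connective that depends on both arguments is a conjunction or an exclusive or, up to negations of its inputs and output. As $a\oplus b=\neg f_p$ in Theorem 1, every such connective produces all of $\mathrm{CIRC}_{n,s}$ from the enlarged class. The two corollaries below therefore hold for each of these connectives.

We first apply Theorem 1 to the general dimension.

**Corollary 1.** *Fix $0<\varepsilon<1/2$, and let $C=\mathrm{MASK}_{n,n^2}$ with $n$ sufficiently large. There is a tolerance $\tau_0=n^{-O(1)}$ such that for every distribution $D$,*
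$$\mathrm{Gdim}(C,\mathrm{STAT}_D(\tau_0),\varepsilon)\le\mathrm{LC}(C,\mathrm{STAT}_D(\tau_0),\varepsilon)\le n^{O(1)}.$$
*On the other hand, for the uniform distribution $U$ and every $\tau>0$,*
$$\mathrm{LC}(C\wedge C,\mathrm{STAT}_U(\tau),\varepsilon)\ge\mathrm{Gdim}(C\wedge C,\mathrm{STAT}_U(\tau),\varepsilon)\ge4\tau^2(2^n-1).$$

*Proof.* Run the algorithm of Lemma 4 with error $\varepsilon/2$. It is deterministic, so its output is within $\varepsilon/2$ of every concept consistent with the answers. All these concepts are thus within $\varepsilon$ of the target.

For the lower bound, parity functions have encodings of length $O(n\log n)$. By Theorem 1, all $2^n$ of them belong to $C\wedge C$. We now use the Fourier argument of [18, 7], as in [21, Lemma 4].

Answer each query $\chi$ by $\sigma=\mathrm E_U[\chi(x,0)+\chi(x,1)]/2$. For the parity of the variables in a set $S$, the true value of the query is $\sigma+\hat g(S)/2$, where $\hat g(S)$ is the Fourier coefficient of $g(x)=\chi(x,0)-\chi(x,1)$. By Parseval's identity, each answer is inconsistent with at most $1/(4\tau^2)$ parities. Distinct parities have distance $1/2>\varepsilon$, so all but at most one of them must be excluded. □

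Finally, we consider running time. Say that a learning model is *closed under intersection* if $C\wedge C'$ is learnable in polynomial time whenever the families $C$ and $C'$ are. As before, families consist of functions with polynomial-size circuits.

**Corollary 2.** *The PAC model is closed under intersection if and only if $\mathrm{CIRC}$ is PAC learnable in polynomial time. The same equivalence holds for exact learning with equivalence queries. If one-way functions exist, then neither model is closed under intersection. In that case $\mathrm{MASK}\wedge\mathrm{MASK}$ is not PAC learnable in polynomial time, even under the uniform distribution and with membership queries.*

*Proof.* By Theorem 1, $\mathrm{MASK}$ is learnable in both models, and a learner for $\mathrm{MASK}\wedge\mathrm{MASK}$ is a learner for $\mathrm{CIRC}$. Conversely, for any two families, $C_{n,s}\wedge C'_{n,s}$ is contained in $\mathrm{CIRC}_{n,s'}$ for some $s'$ polynomial in $s$. So a learner for $\mathrm{CIRC}$ gives closure.

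If one-way functions exist, then so do pseudorandom functions with polynomial-size circuits [16, 14]. These cannot be learned in polynomial time under the uniform distribution, even with membership queries [14, 27]. This also rules out polynomial-time learning with equivalence queries, which implies PAC learning [3]. □
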